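# Selecting the branches for an evolutionary tree exactly. Tight conditional time bounds in the numbers of labels and branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional Character Compatibility (FCC) asks for the evolutionary tree on $n$ labels that best fits $m$ candidate branches. Badger, Kearney, Li, Tsang and Jiang proved it NP-complete and gave an approximation scheme for $m=\Theta(n)$. This paper determines the cost of replacing approximation by an exact solution. Up to a polynomial factor, FCC can be solved in time $2^{O(\min\{n+m,\ n\log n,\ m\log m\})}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor along every regular rate of growth of one parameter in the other. Under the Strong Exponential Time Hypothesis, exhaustive search has the optimal leading constant as well. For every $\delta>0$, time $O(n^{(1-\delta)n})$ is impossible already with $O(n\log n)$ branches, and time $O(m^{(1-\delta)m})$ is impossible already with $O(m\log m)$ labels. Neither of these counts can be lowered in order of magnitude. The lower bounds also hold for the minimum-flip consensus tree problem.

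*Keywords:* Character compatibility; Exact algorithms; Exponential Time Hypothesis; Minimum flip; Phylogeny

## 1. Introduction

Sequence data usually suggest more branches than one evolutionary tree can hold. The classical response is to keep a largest compatible set of branches and discard the others. Badger et al. [1] proposed giving partial credit to every candidate that the tree nearly contains. The resulting problem, FCC, is still NP-complete, but it has a polynomial time approximation scheme (PTAS) when the number of candidates is proportional to the number of species.

One motivation for that scheme is the cost of examining all trees. NP-completeness does not show that this cost is necessary. There are $n^{(1+o(1))n}$ trees on $n$ species, yet the classical compatibility criterion and the quartet criterion can both be optimized in time $2^{O(n)}$. It is natural to ask whether the fractional criterion allows the same saving.

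In this paper it is shown that, under standard complexity hypotheses, the answer depends on the number of candidates. With $o(n\log n)$ candidates, time $n^{o(n)}$ suffices. With a large enough multiple of $n\log n$ candidates, any prescribed fractional saving in the exponent of exhaustive search would refute the Strong Exponential Time Hypothesis. The same transition occurs when the roles of species and branches are exchanged.

## 2. From branches to tests: the cost of partial credit

Trees are binary, and their leaves are labeled by a set $S$ of size $n$. The position of the root plays no part. Each edge induces a bipartition of $S$ into two nonempty *sides*. Following [1], let

$$s((A,B),(C,D))=\max\{|A\cap C|+|B\cap D|,\ |A\cap D|+|B\cap C|\}.$$

The similarity of a tree $T$ to $(A,B)$ is the largest similarity between $(A,B)$ and a bipartition of $T$. Its sum over a set $R$ of bipartitions is $s(T,R)$.

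**Fractional Character Compatibility (FCC)**
*Instance:* A set $R$ of $m$ distinct bipartitions of $S$.
*Problem:* Compute $\mathrm{OPT}(R)=\max_T s(T,R)$.

The rooted counterpart of FCC is the minimum-flip consensus tree problem: change as few entries of a binary matrix as possible so that it has a perfect phylogeny. Chen et al. [5] proved it NP-complete and fixed-parameter tractable in the number of flips. Faster algorithms and a polynomial kernel for that parameter appear in [4,15]. Böcker et al. [3] proved W[2]-hardness and inapproximability when entries may be missing. None of these results excludes time $2^{O(n)}$ or $2^{O(m)}$, up to polynomial factors, and we know of no earlier result that does.

The *Exponential Time Hypothesis* (ETH) states that for some $\epsilon>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\epsilon N})$. The *Strong Exponential Time Hypothesis* (SETH) states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\epsilon)N})$ [10,11]. Logarithms are to base 2. Our results are the following.

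**Theorem 2.1.** *Assume SETH. For every $\delta\in(0,1)$ there is a constant $c$ such that **FCC** cannot be solved*

1. *in time $O(n^{(1-\delta)n})$ on instances with $m\le cn\log n$, or*
2. *in time $O(m^{(1-\delta)m})$ on instances with $n\le cm\log m$.*

**Theorem 2.2.** *Let $g$ be nondecreasing, with $g(x)\ge x$ and $g(x+1)=O(g(x))$, and put $\Phi(x)=\min\{g(x),x\log x\}$. Instances of **FCC** with at most $x$ labels and at most $g(x)$ bipartitions can be solved in time $2^{O(\Phi(x))}(n+m)^{O(1)}$. Assuming ETH, they cannot be solved in time $2^{o(\Phi(x))}(n+m)^{O(1)}$. Both statements also hold with labels and bipartitions exchanged.*

Lower bounds of the form $2^{\Omega(n\log n)}$ under ETH were developed by Lokshtanov, Marx and Saurabh [16], and by Kim and Gonçalves [13] for permutation constraints. From this work we take the idea of storing logarithmically many variables in the position of one object. Two further difficulties arise here. Nearly all of the $\log n$ bits available to each label must be used. Also, the intended shape of the tree must be enforced with only $O(\log n)$ unweighted bipartitions per label.

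It is convenient to work with one side of each bipartition. A *test* is a subset $A$ of a ground set $U$. Its *gain* on $C\subseteq U$ is

$$\gamma(A,C)=|A\cap C|-|C\setminus A|=|A|-|A\triangle C|.$$

For a family $\mathcal F$, let $\gamma(A,\mathcal F)=\max_{C\in\mathcal F}\gamma(A,C)$. The gain of a list $\mathcal A$ of tests is the sum of their gains, counted with repetitions.

To illustrate, the test $\{1,2,3,4\}$ has gain 2 on $\{1,2\}$ and also on $\{3,4\}$. A family containing both sets is credited for only one of them. A test can therefore express a disjunction of events in distant parts of a tree.

**Definition 2.1.** A *hierarchy* on $U$ is a family of one of two kinds:

- a *laminar family*, which contains $\emptyset$ and whose members are pairwise nested or disjoint;
- a *path family*, which consists of $\emptyset$ and the vertex sets of all root-to-vertex paths in a rooted forest on $U$.

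The largest gains of $\mathcal A$ on families of these two kinds are denoted $\mathrm{lam}(\mathcal A)$ and $\mathrm{path}(\mathcal A)$.

**Lemma 2.1.** *Let $\mathcal A$ consist of distinct nonempty subsets of $S$, each of size at most $n/4$, and let $R=\{(A,S\setminus A):A\in\mathcal A\}$. Then*
$$\mathrm{OPT}(R)=\sum_{A\in\mathcal A}(n-|A|)+\mathrm{lam}(\mathcal A).$$

**Proof.** The similarity of $T$ to $(A,S\setminus A)$ is $n-|A|$ plus the largest gain of $A$ on a side of $T$. Some singleton has gain 1, so a best side has size less than $2|A|\le n/2$. The sides of size less than $n/2$, together with $\emptyset$, form a laminar family. Conversely, the nonempty proper members of a laminar family are sides of one binary tree, and neither $\emptyset$ nor $S$ has positive gain. □

The *transpose* of $\mathcal A=(A_i)_{i\in I}$ is the list $\mathcal A^{\top}=(A^u)_{u\in U}$, where $A^u=\{i:u\in A_i\}$. The next lemma is the familiar passage between a perfect phylogeny and its tree of characters.

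**Lemma 2.2.** $\mathrm{lam}(\mathcal A^{\top})=\mathrm{path}(\mathcal A)$.

**Proof.** Every list $(C_i)_{i\in I}$ satisfies $\sum_i\gamma(A_i,C_i)=\sum_u\gamma(A^u,C^u)$. If the $C_i$ belong to a path family, then the $C^u$ are nested or disjoint.

Conversely, suppose that the $C^u$ are nested or disjoint. Order $U$ by nonincreasing $|C^u|$. When $C^u\ne\emptyset$, let the parent of $u$ be the last earlier $v$ with $C^v\supseteq C^u$, if there is one. All other elements are roots. Every nonempty $C_i$ is then a root-to-vertex path. □

Section 3 gives the upper bounds, and Section 4 proves the lower bounds.

## 3. FCC has three exact algorithms

The upper bounds use standard methods. Dynamic programming over subsets was applied to quartets in [2], and search over trees of characters is used for single-cell data in [12].

**Theorem 3.1.** ***FCC** can be solved in time*
$$\min\{3^{n+m},\ (2n-5)!!,\ 2^m(m+1)^{m-1}\}\cdot(n+m)^{O(1)}.$$

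**Proof.** The second bound is the number of trees. For the others, write $R=\{(A_i,B_i):1\le i\le m\}$ and put $v_i(C)=n-\min\{|A_i\triangle C|,|B_i\triangle C|\}$.

Then $\mathrm{OPT}(R)$ is the maximum of $\sum_i v_i(C_i)$ over lists of nested or disjoint sets. Indeed, a tree gives such a list by taking, for each $i$, the side of a best edge that avoids a fixed label. Conversely, the nonempty proper sets of such a list are sides of one tree. The sets $\emptyset$ and $S$ do no better than a singleton from the smaller of $A_i$ and $B_i$.

Let $F(X,I)$ be the maximum when only the indices in $I$ are used and the $C_i$ are nonempty subsets of $X$. We have $F(X,\emptyset)=0$. Otherwise $F(X,I)$ is the largest of the numbers

$$v_i(X)+F(X,I\setminus\{i\})\qquad(i\in I),$$
$$F(X',I')+F(X\setminus X',I\setminus I')\qquad(\emptyset\ne X'\subsetneq X,\ I'\subseteq I),$$

because either some $C_i$ equals $X$ or a maximal $C_i$ splits the list. This gives the first bound.

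For the third bound, choose one side of each bipartition in all $2^m$ ways. By Lemma 2.2, the value of $\mathrm{lam}$ for the chosen sides is found by trying the $(m+1)^{m-1}$ rooted forests on $m$ vertices. □

In particular, $m=o(n\log n)$ gives time $n^{o(n)}$, and $n=o(m\log m)$ gives time $m^{o(m)}$. The instance sizes in Theorem 2.1 therefore have the least possible order.

## 4. Matching lower bounds for FCC

A *$(k,f)$-formula* is a CNF formula in which each clause has between 1 and $k$ literals on distinct variables, and each variable occurs at most $f$ times. Both lower bounds follow from one reduction.

**Theorem 4.1.** *For all $k\ge3$, $f\ge1$ and $\delta>0$ there is a constant $c$ with the following property. From a $(k,f)$-formula on $N$ variables, with $N$ sufficiently large, one can construct in time $2^{o(N)}$ a list of instances of **FCC** with target values. The formula is satisfiable if and only if some instance reaches its target. Every instance satisfies*
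$$N/\log N\le n\le(1+\delta)N/\log N,\qquad m\le cN.$$
*The same is true with $n$ and $m$ exchanged.*

The reduction uses *bins* and *tokens*. In the intended solution, each bin receives one token from each of a constant number of levels, and its choices encode variables. The tokens allowed in a bin form its *pool*. Pools are large, but no large set of tokens lies in many pools. This limits the profit from arranging tokens in an unintended way. Both kinds of hierarchy are analyzed together, so that Lemma 2.2 supplies the exchange of $n$ and $m$.

Fix an integer $t\ge2$ and an even integer $r\ge2$, to be chosen in Section 4.5. Put

$$a=kt+6,\qquad \rho=r+a+2,\qquad D=2\binom{2t}{t}t!,\qquad h=2D+24.$$

Constants in asymptotic notation may depend on $k,f,t,r$.

### 4.1. Encoding assignments by matchings

Two published results are required.

**Theorem 4.2** (Kollár, Rónyai and Szabó [14]). *Let $q$ be a prime power, and let $\Gamma$ be the set of the $(q^t-1)/(q-1)$ elements of $\mathbb F_{q^t}$ of norm 1 over $\mathbb F_q$. For any distinct $x_1,\dots,x_t\in\mathbb F_{q^t}$, at most $t!$ elements $b$ satisfy $x_i+b\in\Gamma$ for all $i$.*

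**Theorem 4.3** (Egorychev [7], Falikman [8]). *A $d$-regular bipartite graph with $p$ vertices on each side has at least $d^p\,p!/p^p\ge(d/e)^p$ perfect matchings.*

Let $q$ be the largest power of two with $q^t\le N/\log^2N$. Put $p=q^t$ and $\ell=\lfloor\log(|\Gamma|/\rho)\rfloor$. Then

$$p=\Theta(N/\log^2N),\qquad \ell=(1-1/t+o(1))\log N,\qquad 2^\ell=O(N^{1-1/t}).$$

Choose disjoint sets $\Gamma_1,\dots,\Gamma_\rho\subseteq\Gamma$ of size $2^\ell$, and bijections $\lambda_j:\Gamma_j\to\{0,1\}^\ell$.

Color the variables greedily with at most $kf+1$ colors, so that variables in a common clause have different colors. Cut each color class into *blocks* of $pr\ell$ variables, filling its last block with unused variables. Divide each block into $p$ *bins*, indexed by $\mathbb F_{q^t}$. Divide the variables of each bin into $r$ *words* of length $\ell$. Since $pr\ell=o(N)$, the total number of bins is

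$$\beta=(1+o(1))\frac{N}{r\ell}.$$

The ground set $U$ has two types of elements.

- Each bin $b$ has an *anchor* $X_b$, an ordered set of $a$ elements of its own.
- For each block and each *level* $j\in\{1,\dots,\rho\}$, there are $p$ *tokens*, indexed by $\mathbb F_{q^t}$.

Let $V_j$ be the set of all tokens of level $j$, so that $|V_j|=\beta$. Within a block, bins and tokens are denoted by their indices. Let $P_{b,j}$ consist of the tokens $x$ of level $j$ in the block of $b$ with $x+b\in\Gamma_j$. The *value* of such a token for $b$ is $\lambda_j(x+b)$. The *pool* of $b$ is $P_b=\bigcup_jP_{b,j}$.

The sets $\Gamma_j$ are disjoint, so the tokens of one pool have distinct indices. Theorem 4.2 therefore gives:

$$\text{any } t \text{ distinct tokens lie together in at most } t! \text{ pools.}\tag{1}$$

Call an assignment *feasible* if, for each $j\le r$, the bins can be matched to distinct tokens so that each bin $b$ receives a token of $P_{b,j}$ whose value is the $j$th word of $b$. Not every assignment is feasible. This is repaired by covering the space of assignments with translates, in the manner of the covering codes of [6].

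**Lemma 4.1.** *In time $2^{o(N)}$ one can construct $2^{o(N)}$ formulas, each obtained from the given formula by negating some variables, such that the given formula is satisfiable if and only if one of them has a feasible satisfying assignment.*

**Proof.** Fix a block and a level $j\le r$. The pools define a $2^\ell$-regular bipartite graph between $p$ bins and $p$ tokens. Distinct perfect matchings give distinct vectors of values. By Theorem 4.3, these vectors form a set of density at least $e^{-p}$ in the group $\{0,1\}^{p\ell}$.

By averaging, some translate of this set covers at least an $e^{-p}$ fraction of any given subset of the group. Greedy choice thus covers the group with at most $\lceil e^pp\ell\rceil$ translates, in time $2^{O(p\ell)}=2^{o(N)}$.

Choose one of these translates for every block and every level $j\le r$, and negate the variables indicated by the translation vectors. There are at most $\lceil e^pp\ell\rceil^{r\beta/p}=2^{O(\beta)}=2^{o(N)}$ choices. Every assignment becomes feasible under at least one of them. □

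From now on, one of these formulas is fixed. Let $M\le fN$ be its number of clauses.

### 4.2. The tests

Put $w=(h+1)\ell$ and $W=(h2^{h+1}+1)\ell$.

**Lemma 4.2.** *In time $2^{O(\ell)}$ one can construct a list of $W$ subsets of $\{0,1\}^\ell$ such that each string lies in exactly $w$ of them, and any two distinct strings lie together in at least $\ell$ and at most $2\ell$ of them.*

**Proof.** We use Gilbert's greedy construction [9], with length $h\ell$ and an alphabet of size $2^{h+1}$. The fraction of sequences that agree with a given sequence in at least $\ell$ positions is at most $2^{h\ell}2^{-(h+1)\ell}=2^{-\ell}$. Hence the $2^\ell$ strings can be given codewords that pairwise agree in fewer than $\ell$ positions.

For every position and letter, take the set of strings whose codeword has that letter in that position. Add $\ell$ copies of $\{0,1\}^\ell$. □

Through the values of tokens, this list gives $W$ subsets of each $P_{b,j}$, called its *code sets*.

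For $1\le j\le d\le\rho$, let

$$J(j,d)=\{i\in\{1,\dots,d\}:\ i\equiv j\pmod 2\ \text{ or }\ i\ge d-1\}.$$

For $Q\subseteq P_{b,j}$, define the *probe*

$$A(b,j,d,Q)=X_b\ \cup\ Q\ \cup\bigcup_{i\in J(j,d)\setminus\{j\}}P_{b,i}.$$

For given $j$ and $d$, put $\sigma_i=1$ if $i\in J(j,d)$, and $\sigma_i=-1$ for the other levels $i\le\rho$. Let $\tau(j,d)=a+\sigma_1+\dots+\sigma_d$. The signs alternate up to level $d-2$, are positive at levels $d-1$ and $d$, and are negative afterwards. This has three consequences.

- Each sum $\sigma_i+\dots+\sigma_d$ with $1\le i\le d$ lies in $\{1,2,3\}$. Hence $a+1\le\tau(j,d)\le a+3$, and the prefix sums $\sigma_1+\dots+\sigma_i$, for $0\le i\le\rho$, have a unique maximum at $i=d$.
- If $d=j$, then $\sigma_i+\dots+\sigma_j\ge2$ for $1\le i<j$.
- Since $r$ is even, $\tau(j,r)=a+2$ for every $j\le r$.

Write $\tau_j=\tau(j,j)$. Positive integer constants $\omega_0,\dots,\omega_\rho$ will be fixed in Section 4.4. The list $\mathcal A$ consists of the following tests.

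1. *Anchor tests.* For each bin $b$, take $\omega_0\ell$ copies of $X_b$ and one copy of each nonempty proper prefix of $X_b$.
2. *Level tests.* For each level $j$, each bin $b$ and each code set $Q$ of $P_{b,j}$, take $\omega_j$ copies of $A(b,j,j,Q)$.
3. *Clause tests.* A literal refers to one position of the $j$th word of some bin $b$. Its probe is $A(b,j,r,Q)$, where $Q$ consists of the tokens of $P_{b,j}$ whose values make the literal true. For each clause, take the union of the probes of its literals. These probes lie in different blocks.

The target gain is

$$G^*=\beta\binom a2+\omega_0\ell\beta a+\sum_{j=1}^{\rho}\omega_j\beta\big(W(\tau_j-1)+w\big)+M(a+2).$$

**Theorem 4.4.** *For a suitable choice of the constants $\omega_j$, the following are equivalent: the formula has a feasible satisfying assignment; $\mathrm{lam}(\mathcal A)\ge G^*$; $\mathrm{path}(\mathcal A)\ge G^*$.*

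The proof occupies the next two subsections.

### 4.3. The structure of an arbitrary hierarchy

Fix a hierarchy $\mathcal F$ on $U$, of either kind.

**Definition 4.1.** A *stem of length $i$* of a bin $b$ is a set $X_b\cup\{x_1,\dots,x_i\}$, with $x_j\in P_{b,j}$, such that $X_b\cup\{x_1,\dots,x_j\}\in\mathcal F$ for all $0\le j\le i$. The *core* $K_b$ is the union of the stems of $b$. It is empty if $X_b\notin\mathcal F$.

A token is *loose* if it lies in no core, and $\Lambda$ is the set of loose tokens. A set $C\in\mathcal F$ is *local to $b$* if it meets $K_b$ and no other core. Let $Z_b$ be the set of loose tokens that lie in some set local to $b$.

**Lemma 4.3.**

(a) *If $C\in\mathcal F$, then $C\cap K_b$ is a stem of $b$, a subset of $X_b$, or a single token. If $C$ meets several cores, then each of these cores is a stem and is contained in $C$.*

(b) *The cores are pairwise disjoint, and so are the sets $Z_b$.*

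(c) *For $y\in Z_b$, all sets local to $b$ that contain $y$ have the same intersection with $K_b$.*

**Proof.** Suppose that $\mathcal F$ is laminar. The stems of $b$ all contain $X_b$, so they are nested, and a nonempty core is a longest stem. A nonempty core contains its own anchor and meets no other anchor. Hence the cores are disjoint. A set meeting several cores is contained in none of them, so it contains them all.

Now let $C\in\mathcal F$ be a nonempty subset of $K_b$. If $C$ meets $X_b$, it is comparable with every stem of $b$, so it is a stem or a subset of $X_b$. If $C$ misses $X_b$, let $i$ be the least level occurring in it. Then $C$ is contained in the stem of length $i$, so it is a single token. This proves (a).

A set that is local to $b$ and contains a loose token must contain $K_b$, which proves (c). Two such sets for different bins cannot be nested, so they are disjoint. This completes (b).

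Suppose instead that $\mathcal F$ is a path family. A nonempty core $K_b$ lies in a tree of the forest whose root belongs to $X_b$. The set $Z_b$ lies in the same tree. This gives (b), and shows that no member of $\mathcal F$ meets two cores. The core is closed under taking ancestors, so $C\cap K_b$ is an initial part of a stem. This gives (a). The intersection in (c) is the set of ancestors of $y$ in $K_b$. □

Let $u_j$ be the number of bins with no stem of length $j$. Then $u_0\le u_1\le\dots\le u_\rho$. Exactly $\beta-u_j$ cores meet $V_j$, and $|V_j|=\beta$. Therefore

$$|\Lambda\cap V_j|+\sum_b\max\{0,|K_b\cap V_j|-1\}=u_j\qquad(1\le j\le\rho).\tag{2}$$

**Lemma 4.4.** *Let $A=A(b,j,d,Q)$, $\tau=\tau(j,d)$ and $C\in\mathcal F$.*

(a) *We have $\gamma(A,C\cap K_b)\le\tau$, with equality only if $C\cap K_b$ meets $Q$.*

(b) *If $d=j$, and $C\cap K_b$ misses $Q$ and has gain $\tau-1$, then it is a stem of length $j-1$.*

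(c) *If $b'\ne b$, then $A$ has gain at most $3-a$ on every stem of $b'$, and $\gamma(A,C\cap K_{b'})\le1$.*

**Proof.** The gain on a stem of $b$ of length $i$ is $a+\sigma_1+\dots+\sigma_i$, less 2 if $i\ge j$ and its token of level $j$ is outside $Q$. The gain on a proper subset of $X_b$, or on one token, is at most $a-1\le\tau-2$. Parts (a) and (b) now follow from Lemma 4.3(a) and the properties of the signs.

In (c), the anchor $X_{b'}$ is disjoint from $A$, and a token of level $i$ contributes at most $\sigma_i$. Every prefix sum of the signs is at most 3. The last assertion follows from Lemma 4.3(a). □

It remains to control the gain from loose tokens. For any set $Y$ of tokens there is a rooted forest on $Y$ in which every nonempty $C\cap Y$, with $C\in\mathcal F$, is a downward path. In the laminar case, order $U$ so that all members of $\mathcal F$ are intervals, and let $Y$ form one path in that order. In the other case, join each element of $Y$ to its nearest proper ancestor in $Y$.

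Fix such a forest. For $\theta\ge2$, the *$\theta$-window* of $y\in Y$ consists of $y$ and its nearest $2\theta-1$ proper ancestors, or all of them if there are fewer. Call $y$ *$\theta$-heavy for $A$* if $y\in A$ and its window contains at least $\theta$ elements of $A$. Define the *excess*

$$\mathrm{ex}(A,Y)=\max\Big\{0,\ \max_{C\in\mathcal F}\gamma(A,C\cap Y)-t\Big\}.$$

**Lemma 4.5.**

(a) *If $H$ elements of $Y$ are $\theta$-heavy for $A$, then $\gamma(A,C\cap Y)\le\theta-1+2H$ for all $C\in\mathcal F$. If $\theta=2$ and $H=0$, equality requires $C\cap Y$ to be a single element of $A$.*

(b) *Consider a list of probes in which, for each bin, any two tokens of $Y$ lie together in at most $\mu$ probes of that bin. The sum of $\mathrm{ex}(A,Y)$ over the list is at most $D\mu|Y|$.*

**Proof.** (a) Deleting the heavy elements from $A$ lowers the gain by at most $2H$. Afterwards, a segment of at most $2\theta$ consecutive vertices of the path $C\cap Y$ contains at most $\theta-1$ elements of $A$. Otherwise the lowest of them would have been heavy. Cut the path into segments of length $2\theta$ and one shorter segment. The full segments have negative gain, and the shorter one has gain at most $\theta-1$.

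If $\theta=2$ and $H=0$, any two elements of $A$ on the path are separated by at least three elements outside $A$. Gain 1 is then possible only for a single element.

(b) If $y$ is $t$-heavy for a probe of bin $b$, then some $t$ elements of its window lie in that probe, and hence in $P_b$. There are at most $\binom{2t}{t}$ choices of these elements. For each choice there are at most $t!$ bins, by (1), and at most $\mu$ probes per bin. So $y$ is heavy for at most $D\mu/2$ probes. Now apply (a) with $\theta=t$. □

### 4.4. Forcing the stems

The next lemma is the main estimate. Each bin without a stem of length $j$ costs the tests of level $j$ at least $\ell$. Any compensating profit can be charged to failures at the preceding level. Brackets $[\,\cdot\,]$ denote the indicator of a condition.

**Lemma 4.6.** *There is a constant $c_1$, independent of the $\omega_i$, such that for each level $j$ the $\beta W$ probes $A(b,j,j,Q)$, with $Q$ a code set, have total gain at most*
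$$\beta\big(W(\tau_j-1)+w\big)-\ell u_j+c_1\ell u_{j-1}.$$

**Proof.** Let $Y=\Lambda\cap V_j$, and let $Y'$ be the set of loose tokens of levels below $j$. By (2), $|Y'|\le\rho u_{j-1}$. Put $Y_b=Y\cap Z_b$.

Give each $y\in Y_b$ at most four *partners*. These are the other members of its 2-window in the forest on $Y_b$, and the token of $K_b\cap V_j$, if any, that lies in the sets local to $b$ containing $y$. There is at most one token of the latter kind, by Lemma 4.3(a) and (c). Let $\pi(b,Q)$ count the tokens of $Y_b\cap Q$ that have a partner in $Q$. By Lemma 4.2,

$$\sum_Q\pi(b,Q)\le8\ell|Y_b|.\tag{3}$$

We claim that for $A=A(b,j,j,Q)$ and every $C\in\mathcal F$,

$$\begin{aligned}\gamma(A,C)\le{}&\tau_j-1+[Q\cap K_b\ne\emptyset]+3\pi(b,Q)+\mathrm{ex}(A,Y)\\&+2|Y'\cap Z_b|+\mathrm{ex}(A,Y')+a[K_b=\emptyset].\end{aligned}\tag{4}$$

There are two cases.

*Case 1: $C$ is not local to $b$.* If $C$ meets at most one core, then the cores contribute at most 1 to its gain. If it meets several, they are all stems contained in $C$. They then contribute at most $(a+3)+(3-a)=6$, by Lemma 4.4.

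An element of $A$ outside the cores belongs to $Y$, to $Y'$, or, when $K_b$ is empty, to $X_b$. Hence

$$\gamma(A,C)\le6+2t+\mathrm{ex}(A,Y)+\mathrm{ex}(A,Y')+a[K_b=\emptyset].$$

Since $6+2t\le a\le\tau_j-1$, inequality (4) follows.

*Case 2: $C$ is local to $b$.* Every element of $A\cap C$ lies in $K_b$, $Y_b$ or $Y'\cap Z_b$. Lemmas 4.4(a) and 4.5(a) give

$$\gamma(A,C\cap K_b)\le\tau_j-1+[Q\cap K_b\ne\emptyset],\qquad \gamma(A,C\cap Y_b)\le1+2\pi(b,Q).$$

These bounds imply (4) if $\pi(b,Q)\ge1$ or $Y'\cap Z_b\ne\emptyset$.

Otherwise, (4) can fail only if both bounds are attained and $C\subseteq K_b\cup Y_b$. By Lemma 4.5(a), this means that $C=(C\cap K_b)\cup\{y\}$ for some $y\in Y_b\cap Q$. As $y$ has no partner in $Q$, the set $C\cap K_b$ misses $Q$. Its gain is therefore exactly $\tau_j-1$, and by Lemma 4.4(b) it is a stem of length $j-1$. But then $C$ is a stem of length $j$, although $y$ is loose. This contradiction proves (4).

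Now sum (4) over $b$ and $Q$. The first token of $K_b\cap V_j$ lies in $w$ code sets. Each further token shares at least $\ell$ code sets with the first, so it adds at most $w-\ell$ new ones. Thus

$$\sum_{b,Q}[Q\cap K_b\ne\emptyset]\le w(\beta-u_j)+(w-\ell)\sum_b\max\{0,|K_b\cap V_j|-1\}.$$

By (3), the disjointness of the $Z_b$, and Lemma 4.5(b) with $\mu=2\ell$,

$$\sum_{b,Q}\big(3\pi(b,Q)+\mathrm{ex}(A,Y)\big)\le(24+2D)\ell|Y|=(w-\ell)|Y|.$$

By (2), these two sums together are at most

$$w(\beta-u_j)+(w-\ell)u_j=w\beta-\ell u_j.$$

Finally, apply Lemma 4.5(b) to $Y'$ with $\mu=W$. The terms in the second line of (4) sum to at most

$$(2+D)W|Y'|+aWu_0\le\big((2+D)\rho+a\big)Wu_{j-1}.$$

Since $W/\ell$ is constant, the lemma follows. □

**Lemma 4.7.** *There is a constant $c_2$, independent of the $\omega_i$, such that the clause tests have total gain at most $M(a+2)+c_2\ell u_\rho$. If $u_\rho=0$ and their total gain is $M(a+2)$, then the formula has a feasible satisfying assignment.*

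**Proof.** Let $A$ be a clause test, formed from probes $A_i$ of bins $b_i$. Let $\nu$ be the number of these bins that have no stem of length $\rho$. Let $\Lambda_i$ be the set of loose tokens in the block of $b_i$. Within that block, $A$ coincides with $A_i$.

If $C$ is local to some $b_i$, then

$$\gamma(A,C)\le\gamma(A_i,C\cap K_{b_i})+|Z_{b_i}|+a\nu\le a+2+|Z_{b_i}|+a\nu.\tag{5}$$

Here $a\nu$ covers the anchors of bins whose cores are empty.

Suppose that $C$ is local to none of the $b_i$. If it meets at most one core, then the cores contribute at most 1. Otherwise, all cores that it meets are stems contained in $C$. A stem of a bin outside the clause contributes at most 0. So does a stem of $b_i$ of length $\rho$, because its last $\rho-r=a+2$ tokens lie outside $A$. Each of the remaining $\nu$ bins contributes at most $a+2$ through its core or its anchor. In both situations,

$$\gamma(A,C)\le1+kt+(a+2)\nu+\sum_i\mathrm{ex}(A_i,\Lambda_i).\tag{6}$$

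Note that $1+kt<a+2$.

Each bin supplies at most $fr\ell$ probes to clause tests. Sum (5) and (6) over the clauses, and apply Lemma 4.5(b) in each block with $\mu=fr\ell$. The total gain is at most

$$M(a+2)+fr\ell\big((1+D)|\Lambda|+(a+2)u_\rho\big).$$

By (2), $|\Lambda|\le\rho u_\rho$, which proves the first assertion.

If $u_\rho=0$, then by (2) every core has exactly one token of each level, and no token is loose. The values of these tokens define a feasible assignment. By (5) and (6), every clause test has gain at most $a+2$. By Lemma 4.4(a), equality requires some core $K_{b_i}$ to contain a token that makes the corresponding literal true. □

**Proof of Theorem 4.4.** Suppose first that a feasible satisfying assignment exists. It gives perfect matchings between bins and tokens at the levels $j\le r$. At the other levels, choose any perfect matchings in the regular graphs defined by the pools.

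For each bin, list its anchor and then its tokens in order of level. The prefixes of these disjoint lists form both a laminar family and a path family. Every anchor test has gain equal to its size. A test $A(b,j,j,Q)$ has gain at least $\tau_j-1$, and at least $\tau_j$ for the $w$ code sets containing the token matched to $b$. Every clause test has gain at least $a+2$. The total is at least $G^*$.

For the converse, take an integer $c_0\ge\max\{c_1,c_2\}$ and set $\omega_j=(c_0+1)^{\rho+1-j}$. Let $\mathcal F$ be any hierarchy. A test $X_b$ has gain at most $a-1$ unless $X_b\in\mathcal F$. By Lemmas 4.6 and 4.7, the gain of $\mathcal A$ is at most

$$G^*-\omega_0\ell u_0-\sum_{j=1}^{\rho}\omega_j\ell(u_j-c_0u_{j-1})+c_0\ell u_\rho\ \le\ G^*-\ell\sum_{j=0}^{\rho}u_j.$$

If the gain reaches $G^*$, then all $u_j$ vanish. The anchor tests and level tests then gain no more than their shares of $G^*$. Hence the clause tests gain $M(a+2)$, and Lemma 4.7 gives a feasible satisfying assignment. □

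### 4.5. Removing repetitions and summary of the reduction

The list $\mathcal A$ contains repetitions, whereas an instance of **FCC** is a set. A small number of new labels removes them.

**Lemma 4.8.** *Let $\mathcal A$ be a list of $m_0\ge1$ nonempty tests on $U$, none occurring more than $L$ times, where $\binom L2\ge20L+m_0$. By adding $2L$ elements to $U$, one can construct a list $\mathcal A'$ of $m_0+2\binom L2$ distinct nonempty tests with*
$$\mathrm{lam}(\mathcal A')=\mathrm{lam}(\mathcal A)+2L\binom L2.$$
*Each test of $\mathcal A'$ is an old test with one element added, or has size $L+2$.*

**Proof.** Add disjoint sets $H_0$ and $H_1$ of $L$ new elements each. Add to each old test one *tag* from $H_0$, using different tags for copies of the same test. For $i=0,1$ and every two-element set $E\subseteq H_{1-i}$, add the *guard* $H_i\cup E$. Adding $H_0$ and $H_1$ to an optimal family on $U$ shows that $\mathrm{lam}(\mathcal A')$ is at least the stated value.

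Conversely, let $\mathcal F$ be laminar on the enlarged set. We may assume that it contains all singletons. Its restriction to $U$ is also laminar. We have

$$\gamma(H_i\cup E,C)=L-|H_i\triangle C|+2|C\cap E|,$$

so gain at least $L$ requires $|H_i\triangle C|\le4$. Since $L>8$, the members $C$ with this property intersect pairwise and form a chain. Their union has at most four elements outside $H_i$. Call a guard $H_i\cup E$ *exceptional* if $E$ meets this union.

For each $i$, at most $4L$ guards are exceptional, and each has gain at most $L+2$. Every other guard $H_i\cup E$ has gain at most $L-[H_i\notin\mathcal F]$.

If some $H_i$ is not in $\mathcal F$, then the guards gain at most $2L\binom L2-\binom L2+20L$ in total. The tagged tests gain at most $\mathrm{lam}(\mathcal A)+m_0$. The required bound follows from the hypothesis on $L$.

If both $H_i$ are in $\mathcal F$, then laminarity excludes exceptional guards. A member containing a tag either contains $H_0$ or lies inside $H_0$. In the first case its gain for a tagged test is no larger than that of its restriction to $U$. In the second case the gain is at most 1, which a singleton of $U$ also achieves. So the tagged tests gain at most $\mathrm{lam}(\mathcal A)$, and the bound follows again. □

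**Proof of Theorem 4.1.** Construct $\mathcal A$ and $G^*$ for each formula of Lemma 4.1. Each construction takes polynomial time. The ground set has size

$$|U|=\beta(a+\rho)=(1+o(1))\,\frac{r+2a+2}{r(1-1/t)}\cdot\frac N{\log N}.$$

Choose $t$ large, which fixes $a$, and then choose $r$ large, so that the constant factor lies strictly between 1 and $1+\delta$.

The number of tests is $\Theta(\beta\ell+M)=\Theta(N)$. Each test has size $O(2^\ell)=o(|U|)$. Each anchor element lies in $O(\ell)$ tests, and each token lies in $O(2^\ell\ell)=o(N)$ tests.

*Few labels.* Every test contains an anchor element, so no test occurs more than $O(\ell)$ times. Apply Lemma 4.8 with $L=O(\sqrt N)$, and then Lemma 2.1. The result is an instance of **FCC** with $(1+o(1))|U|$ labels and $O(N)$ bipartitions. Its optimum is $\mathrm{lam}(\mathcal A)$ plus a known number.

*Few bipartitions.* The list $\mathcal A^{\top}$ has $|U|$ nonempty members, each of size $o(N)$, on a ground set of size $\Theta(N)$. We check that these members are distinct. The anchor tests separate every anchor element from every other element. For distinct tokens $x$ and $y$, choose $b$ and $j$ with $x\in P_{b,j}$. The token $x$ lies in exactly $w$ of the $W$ probes $A(b,j,j,Q)$, and $2\ell<w<W$. If $y\in P_{b,j}$, then $y$ shares at most $2\ell$ of these probes with $x$. Otherwise $y$ lies in all of them or in none.

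Lemmas 2.1 and 2.2 now give an instance of **FCC** with $|U|$ bipartitions and $O(N)$ labels. Its optimum is $\mathrm{path}(\mathcal A)$ plus a known number.

In both cases, Theorem 4.4 and Lemma 4.1 complete the proof. □

The last ingredient is the sparsification lemma [10,11]. For every $k$ and $\epsilon>0$ there is an $f$ such that a $k$-CNF formula on $N$ variables can be written, in time $2^{\epsilon N}N^{O(1)}$, as a disjunction of at most $2^{\epsilon N}$ formulas on the same variables, each a $(k,f)$-formula.

**Proof of Theorem 2.1.** Suppose that, for some $\delta$, the first running time is attainable for every $c$. Fix any $k\ge3$. Sparsify with $\epsilon=\delta^2/2$, and apply Theorem 4.1. Every resulting instance has $m=O(n\log n)$ and $n\log n\le(1+\delta)N$. It is therefore solved in time $O(2^{(1-\delta^2)N})$.

Thus $k$-SAT is solved in time $2^{(1-\delta^2/2+o(1))N}$ for every $k$, contrary to SETH. The second running time is excluded in the same way, using the exchanged form of Theorem 4.1. Take the larger of the two constants $c$. □

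**Proof of Theorem 2.2.** The upper bound is Theorem 3.1. For the lower bound, fix $\epsilon>0$, sparsify a 3-CNF formula, and apply Theorem 4.1 with $\delta=1$. Let $x$ be the least integer with $\Phi(x)\ge\max\{c,2\}N$. The instances have at most $x$ labels and at most $g(x)$ bipartitions. By the hypothesis on $g$, we have $\Phi(x)=O(\Phi(x-1))=O(N)$.

An algorithm with the stated running time would therefore solve 3-SAT in time $2^{\epsilon N+o(N)}$. As $\epsilon$ is arbitrary, this contradicts ETH. The exchanged statement is proved identically. □

## 5. Conclusions

Under ETH, the best of the three algorithms in Theorem 3.1 has an optimal exponent, up to a constant factor, along every growth rate covered by Theorem 2.2. Under SETH, both forms of exhaustive search also have optimal leading constants. Several remarks follow.

- If the columns of a binary matrix are the sets of $\mathcal A$, then the least number of flips that yields a rooted perfect phylogeny is $\sum_{A\in\mathcal A}|A|-\mathrm{lam}(\mathcal A)$. The lower bounds of Theorems 2.1 and 2.2 therefore hold for the minimum-flip consensus tree problem with $n$ taxa and $m$ characters. No weights or missing entries are needed.
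- Classical character compatibility can be solved in time $\min\{3^n,2^m\}(n+m)^{O(1)}$, by dynamic programming over clusters or by trying all subsets of $R$. Partial credit thus makes a PTAS possible [1] but, under ETH, makes exact optimization harder in each parameter.
- In the range $m=\Theta(n)$ treated in [1], the exact complexity is $2^{\Theta(n)}$ under ETH. The best base of this exponential is not determined here. The constant $c$ in Theorem 2.1 is also very large, and the true exponent at $m=cn\log n$, as a function of $c$, remains open.
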